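# Partitioning a traffic demand polytope by parallel hyperplanes: approximation schemes and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to cut a traffic demand polytope by hyperplanes of a given direction, when each part has its own routing and all parts share one capacity reservation. Żotkiewicz and Ben-Ameur gave a polynomial algorithm for one hyperplane, assuming that demands do not share capacity and that the polytope is given by its extreme points. We remove both assumptions at the price of a factor $1+\varepsilon$ in cost, for any fixed number of hyperplanes. Without sharing we obtain a fully polynomial approximation scheme. With sharing the same holds if capacities may be exceeded by a factor $1+\eta$, in time polynomial in $\log(1/\eta)$. Without sharing we also solve the Hose model exactly when the direction has small integer entries. Finally, we show that in directed networks the exact problem becomes NP-hard if either assumption is dropped, and that no approximation scheme respecting the capacities exists for an unbounded number of hyperplanes unless P = NP.

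## I. INTRODUCTION

An operator has to reserve capacity before knowing which traffic the network will carry. A common remedy is to describe a set of plausible traffic matrices and to plan for all of them. The Hose model [10], [12] bounds the traffic that leaves and enters each node. The polyhedral model [3] allows any polytope.

If one routing must handle every matrix, a cheapest reservation can be found in polynomial time [3]. If the routing may follow the current matrix, less capacity may suffice, but the problem is coNP-hard [7].

Ben-Ameur [2] proposed a compromise in which a hyperplane divides the polytope and each side has its own routing. The operator then monitors one linear function of the traffic and switches when it crosses a threshold. Poss [18] compares this with other routing schemes.

Żotkiewicz and Ben-Ameur [21] optimized the threshold when both routings use the same reservation, a task called Identical-Reservation-Problem. Their main result [21, Proposition 5.9] is that it is polynomial in the No-Sharing model when the polytope is the convex hull of a given list of matrices. For the Robust-Routing model, where demands share capacity, and for other polytopes, they give a double binary search with no polynomial bound. They also remark that their methods extend to several parallel hyperplanes. The journal article [4], according to its abstract, adds dynamic routing and proves some of the cases polynomial. We know of no earlier approximation scheme or NP-hardness proof for the two models treated here.

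Related questions have been studied for general linear programs. Choosing two recourse decisions with a free partition is NP-hard [5]. If the uncertainty set is a segment and the constraint matrices are certain, that problem is a single linear program [15, Proposition 1.3]. Optimizing one scalar is NP-hard when it enters the constraint matrix [6] or is the upper-level variable of a bilevel program [19]. These results do not decide the complexity of our problem, whose constraints have a special form.

Let $m$ be the number of hyperplanes. We prove the following for directed networks.

1. **Arbitrary polytopes and both models** (Proposition 4.5, the main result). For fixed $m$, a solution of cost at most $1+\varepsilon$ times the optimum can be found in time polynomial in the input size and $1/\varepsilon$. In the No-Sharing model it respects the capacities. In the Robust-Routing model it exceeds them by a factor of at most $1+\eta$, and the time is also polynomial in $\log(1/\eta)$. Some tolerance is necessary for rational output, because the only feasible threshold can be irrational.
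2. **A larger exactly solvable class** (Proposition 5.2). For fixed $m$, the No-Sharing problem is polynomial for a class that contains the case of [21] and all totally unimodular polytopes with a polynomially bounded integer direction. Hose polytopes are totally unimodular.
3. **Limits** (Propositions 6.3, 6.6 and 6.7). With $m=1$, the exact problem is NP-hard for Robust-Routing on the convex hull of two matrices, and for No-Sharing on Hose polytopes with the direction written in binary. If $m$ is part of the input, approximation within $1.36$ under exact capacities is NP-hard even under both assumptions of [21].

Sections II and III define the problems and show how to discretize the thresholds. Section IV gives the approximation scheme and Section V the exact algorithm. Section VI contains the hardness proofs, and Section VII concludes.

## II. NOTATION AND PROBLEM FORMULATIONS

The network is a directed graph $G=(V,A)$. Link $a$ has a rational capacity $c_a\ge0$ and a rational unit cost $w_a\ge0$. The set $K$ of *commodities* consists of origin–destination pairs, each connected by a path.

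Traffic matrices range over a nonempty rational polytope $D\subseteq\mathbb R_+^K$. It may be given by a list of points, by inequalities, or by a separation oracle together with a bound on the encoding length of its inequalities. In the last case that bound counts towards the input size.

A *routing* is a vector $x\in[0,1]^{A\times K}$ in which every $x^k$ is a unit flow for commodity $k$. The routings form a polytope $X$. Removing cycles never increases a load, so this is equivalent to splitting each commodity among acyclic paths. Let $Y\subseteq D$ be a nonempty polytope and let $f\in\mathbb R_+^A$ be a reservation.

### A. Robust-Routing-Problem

In this model $f$ *serves* $Y$ if some $x\in X$ satisfies
$$\sum_k x_a^k t_k\le f_a\qquad \forall a\in A,\ \forall t\in Y .$$

### B. No-Sharing-Problem

In this model $f$ *serves* $Y$ if some $x\in X$ satisfies
$$\sum_k x_a^k\max_{t\in Y}t_k\le f_a\qquad\forall a\in A .$$

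To treat the models together, we give each link $a$ a set $I_a$ of *load forms* $\lambda_i(x,t)$. For Robust-Routing there is one form, $\sum_kx_a^kt_k$. For No-Sharing there is one form $x_a^kt_k$ for each $k$. Let $I$ be the disjoint union of the sets $I_a$, and let $n=|I|$. Then $f$ serves $Y$ exactly when there are $x\in X$ and $\varphi\in\mathbb R_+^I$ with
$$\lambda_i(x,t)\le\varphi_i\quad(i\in I,\ t\in Y),\qquad \sum_{i\in I_a}\varphi_i\le f_a\quad(a\in A).\tag{1}$$

## III. PARTITIONING PROBLEMS

### A. Identical reservation vectors

An integer direction $\alpha$ is given. We assume that $\alpha\cdot t$ is not constant on $D$, since otherwise there is nothing to cut. The *level* $\ell(t)$ is the increasing affine rescaling of $\alpha\cdot t$ whose range on $D$ is $[0,1]$. A *slab* is a set
$$D[\theta,\theta']=\{t\in D:\theta\le\ell(t)\le\theta'\}.$$

Identical-Reservation-Problem asks for thresholds $0=\beta_0\le\beta_1\le\dots\le\beta_m\le\beta_{m+1}=1$ and a reservation $f\le c$ that serves each slab $D[\beta_j,\beta_{j+1}]$. The cost $w\cdot f$ is to be minimized. If the instance is feasible, the minimum is attained by compactness, and we call it OPT. The problem of [21] is the case $m=1$.

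We use two standard facts [13]. If a polytope is defined by inequalities of polynomial encoding length, then its vertices have polynomial encoding length, with a computable bound. If these inequalities can also be separated in polynomial time, then one can test the polytope for emptiness and optimize over it in polynomial time.

A linear constraint required for all $t$ in a slab need only be imposed at the vertices of that slab, and it is separated by optimizing over the slab. Hence the problem with *given* rational thresholds is polynomially solvable, as in [2], [3].

### B. Discretizing the thresholds

Let $\mathcal F_N$ be the set of fractions in $[0,1]$ with denominator at most $N$. For each commodity put
$$h_k(\theta)=\max\{t_k:t\in D,\ \ell(t)=\theta\}.$$
This function is the upper boundary of a planar projection of $D$. It is therefore concave and piecewise linear, and its breakpoints are levels of vertices of $D$. Let $0=\theta_0<\dots<\theta_r=1$ list $0$, $1$ and the breakpoints of all the $h_k$. The number $r$ may be exponential.

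The next lemma is a linear programming form of the convexity argument in [21, Section V].

**Lemma 3.1:** Let $1\le p_1\le\dots\le p_m\le r$. In the No-Sharing model, the problem restricted to $\beta_j\in[\theta_{p_j-1},\theta_{p_j}]$ for $j=1,\dots,m$ is a linear program of size polynomial in the input size and $m$.

*Proof:* Put $p_0=1$ and $p_{m+1}=r$. The maximum of $t_k$ on $D[\beta_j,\beta_{j+1}]$ is the largest of
$$h_k(\beta_j),\qquad h_k(\beta_{j+1}),\qquad \max\{h_k(\theta_p):p_j\le p<p_{j+1}\},$$
where an empty maximum is omitted. The first two quantities are affine in the thresholds, and the third is constant. All coefficients have polynomial length.

Introduce a variable $d_k^j$ bounded below by these quantities, and a flow $y^{j,k}$ of value $d_k^j$. Require $\sum_k y_a^{j,k}\le f_a\le c_a$ for all $j$ and $a$, together with the order and ranges of the thresholds. Routings give such flows by multiplication. Conversely, remove cycles and divide $y^{j,k}$ by $d_k^j$, using any path if $d_k^j=0$. ∎

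An optimal vertex of the best of these programs has polynomial length. This gives the following.

**Corollary 3.2:** In the No-Sharing model one can compute an integer $N$, with $\log N$ polynomial in the input size and $m$, such that a feasible instance has an optimal solution with all thresholds in $\mathcal F_N$.

For Robust-Routing we round the thresholds instead.

**Lemma 3.3:** In either model, suppose that $f$ serves all slabs of some choice of $m$ thresholds. For every integer $N\ge1$ there are $m$ thresholds in $\{0,1/N,\dots,1\}$ whose slabs are all served by $(1+1/N)f$.

*Proof:* Replace each threshold $\beta$ by $\rho(\beta)=\min\{1,\lfloor(N+1)\beta\rfloor/N\}$. This map is nondecreasing, fixes $0$ and $1$, and satisfies
$$\rho(\beta)\le(1+1/N)\beta,\qquad 1-\rho(\beta)\le(1+1/N)(1-\beta).$$
Let $D[\theta,\theta']$ be an old slab, and let $t\in D[\rho(\theta),\rho(\theta')]$ have level $s$. Load forms are nondecreasing and homogeneous in $t$. So it suffices to find $\hat t$ in the old slab with $t\le(1+1/N)\hat t$.

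If $\theta\le s\le\theta'$, take $\hat t=t$. If $s>\theta'$, choose $t^0\in D$ of level $0$ and put
$$\hat t=(\theta'/s)\,t+(1-\theta'/s)\,t^0 .$$
This matrix has level $\theta'$. The required inequality follows from $t^0\ge0$ and $s\le(1+1/N)\theta'$. If $s<\theta$, mix $t$ with a matrix of level $1$ in the same way, giving $t$ the weight $(1-\theta)/(1-s)$. ∎

Only the set of distinct interior thresholds matters, so we can enumerate subsets of the grid.

**Corollary 3.4:** For a feasible instance of either model and any $m$, solving at most $2^{\lceil1/\varepsilon\rceil}$ problems with given thresholds yields a solution with $f\le(1+\varepsilon)c$ and cost at most $(1+\varepsilon)\mathrm{OPT}$.

To keep the capacities exact, or nearly so, we need an exponentially large $N$. The next section searches $\mathcal F_N$ in time polynomial in $\log N$.

## IV. CANDIDATE LIST ALGORITHM

We move the thresholds of an optimal solution upwards, one after another, until each belongs to a short list. Raising a threshold can overload some links. We repair this by mixing in a small amount of a second solution that has slack on those links.

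Fix the lower end $\gamma$ of a slab and a budget $B\ge0$. For $z=(x,\varphi,\mu)\in X\times\mathbb R_+^I\times\mathbb R_+^I$ write $f_a(z)=\sum_{i\in I_a}\varphi_i$. For $\beta\in(\gamma,1]$ let $P(\beta)$ be the set of all such $z$ with
$$f(z)\le c,\qquad w\cdot f(z)\le B,\tag{2a}$$
$$\lambda_i(x,t)\le\varphi_i+\mu_i\,(\ell(t)-\beta)\qquad\forall i\in I,\ \forall t\in D[\gamma,1].\tag{2b}$$
Here $\mu_i$ is a Lagrange multiplier for the condition $\ell(t)\le\beta$.

**Lemma 4.1:** The sets $P(\beta)$ are polytopes, and $P(\beta')\subseteq P(\beta)$ for $\beta\le\beta'$. If $z\in P(\beta)$, then $f(z)$ serves $D[\gamma,\beta]$. Conversely, if $f\le c$ serves $D[\gamma,\beta]$ and $w\cdot f\le B$, then some $z\in P(\beta)$ has $f(z)\le f$.

*Proof:* A matrix of level $\gamma$ in (2b) gives $\mu_i(\beta-\gamma)\le\varphi_i$, so $P(\beta)$ is bounded. The inclusion and the second statement follow from $\mu\ge0$.

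For the converse, take $x$ and $\varphi$ from (1). The function
$$F_i(\theta)=\max\{\lambda_i(x,t):t\in D[\gamma,\theta]\}$$
is nondecreasing, concave and piecewise linear on $[\gamma,1]$. Let $\mu_i\ge0$ be its left derivative at $\beta$. Every $t\in D[\gamma,1]$ then satisfies
$$\lambda_i(x,t)\le F_i(\ell(t))\le F_i(\beta)+\mu_i(\ell(t)-\beta).$$
Since $F_i(\beta)\le\varphi_i$, this proves (2b). ∎

When $P(\beta)\ne\emptyset$, define
$$M_i(\beta)=\max\{\mu_i:(x,\varphi,\mu)\in P(\beta)\}.$$
These $n$ functions are nonincreasing, and each can be evaluated at a rational point in polynomial time. Let $0<\varepsilon\le1$ and $\delta=\varepsilon/(2n)$. We may assume that $1/\varepsilon$ is an integer.

**Lemma 4.2:** Let $\gamma<\beta\le\beta'\le b\le1$ and $P(b)\ne\emptyset$. Suppose that
$$M_i(\beta)\le2M_i(b)\quad\text{for all } i,\qquad \beta'-\beta\le\delta(b-\beta).$$
Then there is $\bar z\in P(b)$ such that $(1-\varepsilon)z+\varepsilon\bar z\in P(\beta')$ for every $z\in P(\beta)$.

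*Proof:* For each $i$ choose a point of $P(b)$ that attains $M_i(b)$. Let $\bar z=(\bar x,\bar\varphi,\bar\mu)$ be the average of these $n$ points. For $z=(x,\varphi,\mu)\in P(\beta)$ we have $\bar\mu_i\ge M_i(b)/n\ge\mu_i/(2n)$. Also $b-\beta'\ge(1-\delta)(b-\beta)$. Therefore
$$\varepsilon\bar\mu_i(b-\beta')\ \ge\ \delta(1-\delta)\mu_i(b-\beta)\ \ge\ (1-\varepsilon)\mu_i(\beta'-\beta).\tag{3}$$

Let $(x',\varphi',\mu')=(1-\varepsilon)z+\varepsilon\bar z$. It satisfies (2a) by convexity. Combining (2b) for $z$ at $\beta$ with (2b) for $\bar z$ at $b$ gives
$$\lambda_i(x',t)\le\varphi_i'+\mu_i'(\ell(t)-\beta')+(1-\varepsilon)\mu_i(\beta'-\beta)-\varepsilon\bar\mu_i(b-\beta').$$
By (3), the last two terms have a nonpositive sum. ∎

We now divide the thresholds into blocks on which no $M_i$ varies by more than a factor of two, and place a geometric grid in each block. Geometric grids are a standard tool, see for example [17]. Here the grid measures the distance to the top of the block.

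**Lemma 4.3:** Let $N\ge2$, $\gamma\in\mathcal F_N$, and let $B$ be rational. One can compute a list $\mathcal L(\gamma,B,\varepsilon)\subseteq\mathcal F_N\cap[\gamma,1]$ that contains $\gamma$ and has the following property.

Suppose that $\beta\in\mathcal F_N$, $\beta>\gamma$, and that $f\le c$ serves $D[\gamma,\beta]$ with $w\cdot f\le B$. Then there are $\beta'\ge\beta$ in the list and a reservation $f'$ serving $D[\gamma,\beta']$ such that
$$f\le f'\le c,\qquad w\cdot(f'-f)\le\varepsilon B.$$
The running time is polynomial in the input size, the length of $B$, $\log N$ and $1/\varepsilon$.

*Proof:* Let $b_1$ be the largest element of $\mathcal F_N\cap(\gamma,1]$ with $P(b_1)\neq\emptyset$. If there is none, the list $\{\gamma\}$ suffices by Lemma 4.1. Given $b_s$, let $b_{s+1}$ be the largest element of $\mathcal F_N\cap(\gamma,b_s)$ such that $M_i(b_{s+1})>2M_i(b_s)$ for some $i$. Stop when there is none.

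Both conditions are monotone in the threshold. Distinct elements of $\mathcal F_N$ differ by at least $N^{-2}$, and continued fractions give the neighbours in $\mathcal F_N$ of any rational in polynomial time. Hence bisection finds each $b_s$ with $O(\log N)$ tests.

Each $M_i(b_s)$ is a coordinate of a vertex of $P(b_s)$. It is therefore zero or lies in $[2^{-L},2^L]$, where $L$ is polynomial and independent of $s$. Along the sequence no $M_i$ decreases, and at every step one of them becomes positive or more than doubles. So the sequence has at most $n(2L+1)+1$ terms.

Choose $J=O(\delta^{-1}\log N)$ with $(1-\delta)^J\le N^{-2}$. The list consists of $\gamma$, all $b_s$, and the numbers
$$b_s-(1-\delta)^j\qquad(1\le j\le J)$$
that are at least $\gamma$, each rounded down to $\mathcal F_N$.

Now let $\beta$ and $f$ be as in the statement. Lemma 4.1 gives $z\in P(\beta)$ with $f(z)\le f$, so $\beta\le b_1$. Let $b$ be the last term of the sequence with $b\ge\beta$. If $b=\beta$, take $\beta'=\beta$ and $f'=f$.

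Otherwise $N^{-2}\le b-\beta\le1$, and the choice of $b$ implies $M_i(\beta)\le2M_i(b)$ for all $i$. Take the least $j\ge1$ with $(1-\delta)^j\le b-\beta$. Then $j\le J$ and
$$\beta\le b-(1-\delta)^j\le\beta+\delta(b-\beta).$$
Since $\beta\in\mathcal F_N$, rounding the middle term down gives a list element $\beta'$ within the same bounds. Lemma 4.2 provides $z'=(1-\varepsilon)z+\varepsilon\bar z\in P(\beta')$. Let $f'$ be the coordinatewise maximum of $f$ and $f(z')$. It serves $D[\gamma,\beta']$ and is at most $c$. Moreover $f'-f\le\varepsilon f(\bar z)$, which costs at most $\varepsilon B$. ∎

Let $\mathrm{OPT}_N$ be the optimum when all thresholds must lie in $\mathcal F_N$. If finite, it is the value of a problem with given thresholds. It is then zero or lies in $[2^{-L'},2^{L'}]$ for a computable integer $L'$ that is polynomial in the input size, $m$ and $\log N$.

**Algorithm 1** Candidate-Lists$(N,\varepsilon)$

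1. For each $B\in\{0\}\cup\{2^j:j=-L',\dots,L'\}$, generate all sequences with $\beta_0=0$ and $\beta_j\in\mathcal L(\beta_{j-1},B,\varepsilon/(2m))$ for $j=1,\dots,m$.
2. Solve the problem with given thresholds for every generated sequence.
3. Return the cheapest solution found, or report that none was found.

**Lemma 4.4:** For fixed $m$, Algorithm 1 runs in time polynomial in the input size, $\log N$ and $1/\varepsilon$. If $\mathrm{OPT}_N$ is finite, it returns a solution with $f\le c$ and cost at most $(1+\varepsilon)\mathrm{OPT}_N$.

*Proof:* For each budget the sequences form a tree of depth $m$ with polynomial branching. This gives the time bound.

Let $\beta_1,\dots,\beta_m$ and $f$ attain $\mathrm{OPT}_N$, and consider a budget of step 1 with $\mathrm{OPT}_N\le B\le2\,\mathrm{OPT}_N$. Starting from $\beta_0'=0$, we construct a generated sequence with $\beta_j'\ge\beta_j$, and reservations $f^j\ge f$ that serve $D[\beta'_{j-1},\beta'_j]$.

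If $\beta_j\le\beta'_{j-1}$, put $\beta_j'=\beta'_{j-1}$ and $f^j=f$. The new slab consists of a single level, so it lies in an old slab.

Otherwise $D[\beta'_{j-1},\beta_j]\subseteq D[\beta_{j-1},\beta_j]$ is served by $f$. Lemma 4.3 then supplies $\beta'_j$ and $f^j\le c$ with $w\cdot(f^j-f)\le\varepsilon B/(2m)$.

The last slab $D[\beta'_m,1]$ lies in $D[\beta_m,1]$. Thus the coordinatewise maximum of $f^1,\dots,f^m$ serves all new slabs and is at most $c$. Its cost is at most $w\cdot f+\varepsilon B/2\le(1+\varepsilon)\mathrm{OPT}_N$. ∎

**Proposition 4.5 (main result):** Fix $m$. Let $D$ be any polytope given as in Section II, and let $0<\varepsilon,\eta\le1$.

(a) In the No-Sharing model one can decide feasibility and, for a feasible instance, find a solution with $f\le c$ and $w\cdot f\le(1+\varepsilon)\mathrm{OPT}$. The time is polynomial in the input size and $1/\varepsilon$.

(b) For a feasible instance of the Robust-Routing model one can find thresholds and a reservation serving all slabs with $f\le(1+\eta)c$ and $w\cdot f\le(1+\varepsilon)\mathrm{OPT}$. The time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.

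*Proof:* For (a), apply Lemma 4.4 with $N$ from Corollary 3.2.

For (b), take $N=\lceil\max\{1/\eta,3/\varepsilon\}\rceil$ and replace $c$ by $(1+1/N)c$. By Lemma 3.3, the new instance has $\mathrm{OPT}_N\le(1+\varepsilon/3)\mathrm{OPT}$. Run Algorithm 1 with accuracy $\varepsilon/3$, and use $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

If every capacity is at least the largest total traffic in $D$, the reservation in (b) can be truncated at $c$, and no tolerance is needed.

## V. LIMITED NUMBER OF BREAKPOINTS

For the No-Sharing model, exact solution only requires the number $r$ of Section III to be small. This can happen even when $D$ has exponentially many extreme points.

**Lemma 5.1:** If $D$ is the convex hull of $q$ matrices, then $r<q$. If $D$ is defined by inequalities with a totally unimodular matrix, then $r\le|K|(2\|\alpha\|_1+1)$.

*Proof:* The first bound holds because every $\theta_p$ is the level of a vertex.

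In the second case, Cramer's rule shows that every edge of $D$ is parallel to a vector $u\in\{0,\pm1\}^K$. Every edge of the projection $\{(\alpha\cdot t,t_k):t\in D\}$ is parallel to the image of an edge of $D$. If it is not vertical, its slope $u_k/(\alpha\cdot u)$ is $0$ or $\pm1/j$ for an integer $1\le j\le\|\alpha\|_1$. By concavity, each slope occurs in at most one piece of $h_k$. ∎

**Proposition 5.2:** For fixed $m$, Identical-Reservation-Problem in the No-Sharing model can be solved exactly in time polynomial in the input size and $r$. In particular:

(a) it is polynomial when $D$ is the convex hull of a given list;

(b) it is polynomial in the input size and $\|\alpha\|_1$ when $D$ is given by a totally unimodular system.

*Proof:* List the breakpoints of each $h_k$ by the chord method of [11]. Given two points of its graph, maximize over $D$ the linear function normal to their chord, breaking ties by level. Either the chord belongs to the graph, or a new breakpoint is found and we recurse on both sides. Starting from levels $0$ and $1$, this takes $O(r)$ optimizations per commodity.

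Then solve the $\binom{r+m-1}{m}$ programs of Lemma 3.1 and keep the best solution. Lemma 5.1 gives the two special cases. ∎

Part (a) is the result of [21], with the extension suggested there. Part (b) covers the Hose model, whose node constraints form the incidence matrix of a bipartite graph. It applies, for example, when the monitored quantity is the total traffic of any chosen set of pairs.

## VI. HARDNESS RESULTS

A link is *free* if it has cost zero and capacity larger than any possible total traffic. Unless stated otherwise, links have cost zero. In Subsections A–C we take $m=1$.

### A. Two tools

The first tool encodes satisfiability by asking whether a polytope touches a parabola, an idea used by Matsui [16]. We use the tent map expansion of the square function [20], [1]. Reading a truth assignment from the digits of one scalar also appears in [19].

Let $\Phi$ be a 3-CNF formula with $\nu$ variables. Put $d=3\nu+2$, $T(s)=2\min\{s,1-s\}$ and $\psi(s)=s(1-s)$. Define
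$$\Pi_0=\{(g_0,\dots,g_d)\in[0,1]^{d+1}:g_i\le T(g_{i-1}),\ i=1,\dots,d\},$$
$$S(g)=\sum_{i=1}^d4^{-i}g_i,\qquad H(s)=\max\{S(g):g\in\Pi_0,\ g_0=s\}.$$
Give the $j$-th variable the value $g_{3j-1}$ and its negation the value $1-g_{3j-1}$. Let $\Pi$ be the polytope of all $g\in\Pi_0$ such that

- $1/4\le g_0\le1/2$;
- $g_{3j}\le1/4$ for $j=1,\dots,\nu$;
- in each clause, the values of the literals sum to at least $1/2$.

It is nonempty: take $g_{3j}=1/4$ for $j\ge1$ and all other coordinates equal to $1/2$.

**Lemma 6.1:** The function $H$ is continuous and $0\le H\le\psi$. The following are equivalent:

(i) $\Phi$ is satisfiable;

(ii) some $g\in\Pi$ has $S(g)\ge\psi(g_0)$;

(iii) some $g\in\Pi$ has $S(g)\ge H(g_0)$.

*Proof:* We have $H=H_d$, where $H_0=0$ and
$$H_i(s)=\max_{0\le u\le T(s)}\tfrac14\,(u+H_{i-1}(u)).$$
By induction, $H_i$ is Lipschitz with constant $1-2^{-i}$. Indeed, the bound for $H_{i-1}$ makes $u+H_{i-1}(u)$ strictly increasing. So $u=T(s)$ is the only maximizer, and the bound for $H_i$ follows.

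Consequently $g\in\Pi_0$ has $S(g)=H(g_0)$ exactly when $g_i=T(g_{i-1})$ for all $i$. Iterating the identity $4\psi(s)=T(s)+\psi(T(s))$ gives
$$H(s)=\psi(s)-4^{-d}\psi(T^d(s)).\tag{4}$$
Thus $H\le\psi$, and (ii) implies (iii).

Under (iii) we have $T(g_{3j-1})=g_{3j}\le1/4$, so $g_{3j-1}$ is within $1/8$ of $0$ or $1$. Round these values. A clause with only false literals would have sum at most $3/8$, so the resulting assignment satisfies $\Phi$.

Under (i), fix a satisfying assignment and put $g_d=0$. For $i=d-1,\dots,0$, put $g_i=1-g_{i+1}/2$ if $i=1$, or if $i=3j-1$ and variable $j$ is true. Otherwise put $g_i=g_{i+1}/2$. Then $g_{i+1}=T(g_i)$ for all $i$, $g_0\in[1/4,1/2]$, and $g_{3j}=g_{3j+2}/4\le1/4$ for $j\geq1$. True literals have value at least $7/8$. Hence $g\in\Pi$, and (4) gives $S(g)=\psi(g_0)$. ∎

The second tool simulates linear inequalities by a multicommodity flow, in the spirit of Itai [14]. We add a budget that forces the two routings to agree on chosen variables.

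**Lemma 6.2:** Let $R$ be a nonempty polytope of nonnegative vectors, given by rational inequalities. Mark some coordinates as *tied* and some as *ports*. One can build in polynomial time a network with commodities of constant demand $U$, a budget $B$, and a link $e_j$ for each port $j$, with the following property.

Add further commodities with new end nodes, attached by free links from their origins to tails of port links and from heads of port links to their destinations. In either model, two slabs are served by a common $f\le c$ with $w\cdot f\le B$ if and only if there are $y,\bar y\in R$ such that

- $y$ and $\bar y$ agree on the tied coordinates;
- the further commodities alone can be served with $y_j$ units on each $e_j$ in the first slab, and with $\bar y_j$ units in the second.

If no coordinate is tied, all costs are zero.

*Proof:* Clear denominators and expand the coefficients in binary. Represent each needed multiple $2^sy_j$ by a new variable, using equations of the form $y'=y$ and $y''=y+y'$. Let $U\ge1$ bound all variables. Every inequality can now be written as a *row*
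$$\sum_{j\in J^+}y_j+\sum_{j\in J^-}(U-y_j)\le\kappa ,$$
in which no variable occurs twice. Nonemptiness gives $\kappa\ge0$. For each port $j$ add the row $U-y_j\le U$. Add redundant rows so that each variable occurs at least twice.

Create a link of capacity $\kappa$ for each row. The link of the row added for port $j$ is $e_j$. For a variable with $q$ occurrences, create *ring links* $o_1,\dots,o_q$ of capacity $U$, with indices modulo $q$. All row links and ring links have distinct end nodes.

Each occurrence $s$ of a variable $y_j$ gets a commodity of demand $U$, called a *copy*, with its own origin and destination. Its positive route uses $o_s$ and its negative route uses $o_{s-1}$. If the occurrence is $y_j$, the positive route continues through the row link to the destination, and the negative route goes from its ring link straight to the destination. If the occurrence is $U-y_j$, these continuations are exchanged. All connecting links are free.

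A row link is joined to at most one ring link of each variable, and the head of a row link leads only to destinations. Hence a copy has no other paths, and a further commodity can only cross one port link.

Let $v_s$ be the volume on the positive route of copy $s$. Link $o_s$ requires $v_s+(U-v_{s+1})\le U$. These constraints hold exactly when all $v_s$ are equal, and we call their common value $y_j$. The row links then enforce the system. The copy crossing $e_j$ leaves exactly $y_j$ units of capacity there.

Finally, for each tied variable give cost one to the two links leaving the origin of its first copy. Serving both slabs on these links costs at least
$$\max\{y_j,\bar y_j\}+\max\{U-y_j,U-\bar y_j\}=U+|y_j-\bar y_j|,$$
and this amount suffices. Let $B$ be $U$ times the number of tied variables. ∎

In the No-Sharing model, the proof only needs each copy to have maximum demand $U$ in both slabs.

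### B. Sharing with two traffic matrices

Let all demands be affine in $\theta\in[0,1]$, so that $D$ is a segment, and let $\theta$ be the level.

For $z\in[0,1]$ and $y\ge0$, the gadget $\mathrm{Left}(z,y)$ has two ports, of values $y$ and $6-z$. A commodity of demand $1+\theta$ may use either port. A commodity of demand $5(1-\theta)$ may use only the second. The gadget has two properties.

- *The slab $D[0,\beta]$ can be served exactly when $(1+\beta)z\le y$.* Level $0$ forces a fraction of at least $z$ of the first commodity onto the first port, and level $\beta$ then gives the inequality. Conversely, the fraction $z$ works, because the load on the second port decreases with $\theta$.
- *The slab $D[\beta,1]$ can be served whenever $\beta\ge1/4$.* Send everything through the second port, where the load is $6-4\theta\le5\le6-z$.

Replacing $\theta$ by $1-\theta$ gives the gadget $\mathrm{Right}(z,y)$. There $D[\beta,1]$ can be served exactly when $(2-\beta)z\le y$, and $D[0,\beta]$ can be served whenever $\beta\le3/4$.

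**Proposition 6.3:** In the Robust-Routing model with one hyperplane, deciding whether $\mathrm{OPT}\le B$ is NP-hard. This holds even if $D$ is the convex hull of two matrices and $\alpha\cdot t$ is the demand of one commodity.

*Proof:* Apply Lemma 6.2 with tied variables $g\in\Pi$. Define the ports by linear equations so as to attach
$$\mathrm{Left}(1,\,1+g_0)\qquad\text{and}\qquad\mathrm{Right}(g_0,\,g_0+S(g)).$$
Let $\alpha$ select the commodity of demand $1+\theta$.

A solution within the budget gives $g\in\Pi$ with $\beta\le g_0$ and $S(g)\ge(1-\beta)g_0\ge\psi(g_0)$. Conversely, if $g\in\Pi$ has $S(g)\ge\psi(g_0)$, then the threshold $\beta=g_0\in[1/4,1/2]$ allows both gadgets to be served in both slabs. Lemma 6.1 completes the proof. ∎

All directions that cut a segment give the same partitions. So the problem is also NP-hard when the direction is part of the decision.

**Remark 6.4:** The tolerance $\eta$ in Proposition 4.5(b) cannot be removed for rational output. Take one untied variable $u\in[1/4,1/2]$ and attach
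$$\mathrm{Left}(1,1+u),\quad \mathrm{Left}(u,\tfrac12),\quad \mathrm{Right}(1,2-u),\quad \mathrm{Right}(u,3u-\tfrac12).$$
The first slab requires $\beta\le u$ and $(1+\beta)u\le1/2$. The second requires $\bar u\le\beta$ and $(1+\beta)\bar u\ge1/2$. Hence $\beta(1+\beta)=1/2$. The choice $\beta=u=\bar u=(\sqrt3-1)/2$ is feasible, so the only feasible threshold is irrational.

### C. No sharing with a Hose polytope

We first realize $H$ as the value of a parametric transportation problem. The auxiliary graph in the proof is the counting network of Disser and Skutella [9], rescaled and with a different objective.

**Lemma 6.5:** One can construct in polynomial time a set of origins including a node $\sigma_0$, a set of destinations, traffic bounds for all these nodes except $\sigma_0$, weights $\omega\ge0$, and constants $\Lambda,C_0>0$ with the following property. When $\sigma_0$ has bound $s\in[0,1]$, the maximum of $\omega\cdot t$ over the resulting Hose polytope is
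$$W(s)=\Lambda(C_0+s)+H(s).$$

*Proof:* Let $Z$ have nodes $\sigma_i,\tau_i$ for $0\le i\le d$. For each $i\ge1$ it has the arcs
$$\sigma_{i-1}\sigma_i,\qquad\tau_i\tau_{i-1},\qquad\sigma_{i-1}\tau_i,\qquad\sigma_i\tau_{i-1},$$
each of capacity $2^{-i}$. It also has an arc $\sigma_d\tau_d$ of capacity $2^{-d}$. Write $\kappa_e$ for the capacity of arc $e$.

Consider a flow of value $s$ from $\sigma_0$ to $\tau_0$. Let $q_i$ and $q_i'$ be its values on the third and fourth arcs above. Put $z_0=s$ and $z_i=z_{i-1}-q_i-q_i'$. By conservation, the first two arcs carry $z_i+q'_i$ and $z_i+q_i$, and $\sigma_d\tau_d$ carries $z_d$. Hence
$$0\le z_i\le z_{i-1},\qquad z_{i-1}+z_i\le2^{1-i}.$$
These conditions say that $g_i=2^iz_i$ defines a point of $\Pi_0$ with $g_0=s$. Conversely, every such point comes from the flow with $q_i=q'_i=(z_{i-1}-z_i)/2$.

Since $z_i=z_d+\sum_{j>i}(q_j+q'_j)$, the quantity $S(g)$ is a linear function of the flow with coefficients $\pi_e\ge0$. Its maximum over flows of value $s$ is $H(s)$.

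Now make each arc $e$ of $Z$ a destination with bound $\kappa_e$. Make each node of $Z$ an origin. The bound of an origin $v\ne\sigma_0$ is the total capacity entering $v$. Pairs $(v,e)$ in which $v$ is not an end of $e$ get weight zero, so we may set their traffic to zero.

Let $C(t)$ be the sum of the traffic over the remaining pairs, counted once if the origin is $\tau_0$ and twice otherwise. This is the traffic entering all destinations plus the traffic leaving all origins other than $\tau_0$. Summing the corresponding bounds gives $C(t)\le C_0+s$ for a constant $C_0$.

Equality holds exactly when all these bounds are tight. In turn, this holds exactly when the values $t_{\mathrm{tail}(e),e}$ form a flow of value $s$ in $Z$ and $t_{\mathrm{head}(e),e}=\kappa_e-t_{\mathrm{tail}(e),e}$. Every flow of value $s$ arises in this way.

Put $\Lambda=1+\sum_e\pi_e$ and
$$\omega\cdot t=\Lambda C(t)+\sum_e\pi_e\,t_{\mathrm{tail}(e),e}.$$
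A vertex of the transportation polytope that does not maximize $C$ has an edge direction along which $C$ increases. By total unimodularity, we may take its entries in $\{0,\pm1\}$. Then $C$ increases at rate at least one, so $\omega\cdot t$ increases too. Thus every vertex maximizing $\omega\cdot t$ maximizes $C$, and the formula follows. ∎

**Proposition 6.6:** In the No-Sharing model with one hyperplane, deciding whether $\mathrm{OPT}\le B$ is NP-hard for Hose polytopes, when $\alpha$ is encoded in binary.

*Proof:* The function $W$ is continuous, and it is nondecreasing because the polytope grows with $s$. Let $\Gamma=4W(1)=4\Lambda(C_0+1)$. For $g\in\Pi$ put
$$y=1-g_0,\qquad y'=g_0+\frac{\Lambda(C_0+g_0)+S(g)}{\Gamma},\qquad \xi_0=\Gamma(1-g_0)-W(g_0).$$
Since $S(g)\le H(g_0)$, both $y$ and $y'$ lie in $[1/4,3/4]$. Moreover,
$$\Gamma(1-y')=\xi_0+H(g_0)-S(g).\tag{5}$$
Apply Lemma 6.2 with tied variables $g\in\Pi$ and two ports $u,u'\in[0,1]$, subject to
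$$u+3u'\le3+y,\qquad 3u+u'\le3+y'.\tag{6}$$

Add the origins and destinations of Lemma 6.5, giving $\sigma_0$ bound $1$. Add two more destinations of bound $1$, and let $k,k'$ be the commodities from $\sigma_0$ to them. Attach $k$ to port $u$ and $k'$ to port $u'$. Give the origin and destination of every copy bound $U$.

Let $D$ be the Hose polytope on all origin–destination pairs. Every pair other than $k$, $k'$ and the copies gets a direct free link. No link enters an origin or leaves a destination, so these links cannot help any other commodity, and their own commodities can be ignored.

Define $\alpha\cdot t=\Gamma t_k-\omega\cdot t$, where $\omega$ is extended by zeros. Scaling makes this direction integral. We write the hyperplane as $\alpha\cdot t=\xi$.

The direction vanishes on all pairs that involve an end node of a copy. In any matrix we may therefore erase the traffic at the two ends of a copy and give that copy demand $U$, without changing the level. So each copy has maximum demand $U$ in both slabs, and Lemma 6.2 applies.

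Suppose there is a solution within the budget. The matrices $\mathbf 1_{k'}$ and $\mathbf 1_k$, each with a single unit demand, have $\alpha$-values $0$ and $\Gamma$. No slab contains both, because $u=u'=1$ violates (6). Hence $0<\xi<\Gamma$.

The lower slab contains $\mathbf 1_{k'}$, so (6) gives $t_k\le y$ throughout it. Likewise, $t_{k'}\le y'$ throughout the upper slab. We draw two consequences.

- The matrix $(\xi/\Gamma)\mathbf 1_k+(1-\xi/\Gamma)\mathbf 1_{k'}$ lies in the upper slab. Hence $\xi\ge\Gamma(1-y')$.
- For $0\le s<g_0$ there is a matrix with $t_k=1-s>y$ and $\omega\cdot t=W(s)$. It is outside the lower slab, so $\xi<\Gamma(1-s)-W(s)$. Letting $s\to g_0$ gives $\xi\le\xi_0$.

By (5), $S(g)\ge H(g_0)$, so $\Phi$ is satisfiable.

Conversely, let $g\in\Pi$ have $S(g)=H(g_0)$, and choose $\xi=\xi_0=\Gamma(1-y')$. A matrix with $t_k>y$ has $\omega\cdot t\le W(g_0)$ and thus $\alpha\cdot t>\xi$. So $t_k\le y$ in the lower slab. In the upper slab $\Gamma t_k\ge\xi$, and hence $t_{k'}\le1-t_k\le y'$.

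The port values $(y,1)$ and $(1,y')$ therefore suffice for the two slabs. Both satisfy (6), because $y,y'\in[1/4,3/4]$. ∎

### D. Many hyperplanes

**Proposition 6.7:** If $m$ is part of the input, it is NP-hard to find a solution with $f\le c$ and cost at most $1.36\,\mathrm{OPT}$. This holds for feasible instances of the No-Sharing model in which $D$ is the convex hull of a given list.

*Proof:* Minimum vertex cover is NP-hard to approximate within $1.36$ [8]. Take a graph with edges $1,\dots,E$, and put $m=2E$ and $\Theta=3E$.

We specify demands as concave piecewise linear functions of $\theta\in[0,\Theta]$ with integer breakpoints. The polytope $D$ is the convex hull of the matrices at $\theta=0,1,\dots,\Theta$. One commodity has demand $\theta$ and its own free link, and $\alpha$ selects it. By concavity, the maximum demand of each commodity on $\alpha\cdot t=\theta$ equals its specified function.

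A *detector* for an integer interval $[p,q]$ consists of two commodities, of demands $\min\{\theta,q\}$ and $\Theta-\max\{\theta,p\}$. They share a private link of capacity $\Theta+q-p-1/2$. In the slab between $\theta$ and $\theta'$ they need
$$\Theta+\min\{\theta',q\}-\max\{\theta,p\}$$
units. This exceeds the capacity by $1/2$ if the slab contains $[p,q]$. It does not exceed the capacity if $\theta\ge p+1/2$ or $\theta'\le q-1/2$.

Give each vertex a link of capacity $1$ and cost $2$. For edge $j=\{u,v\}$ create four detectors:

- two *strict* detectors, for $[3j-3,3j-1]$ and $[3j-1,3j]$, which have only their private links;
- two *soft* detectors, for $[3j-3,3j-2]$ and $[3j-2,3j-1]$, which may also use the link of $u$ and the link of $v$, respectively.

All these links have distinct end nodes. Each commodity has its own origin and destination, joined by free links to the links it may use.

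A feasible solution has a threshold in the interior of each of the $2E$ strict intervals, and hence exactly one in each. So for every edge one of its soft intervals lies inside a slab. The corresponding vertex link has reservation at least $1/2$. The vertices with such reservations form a cover whose size is at most the cost.

Conversely, take a vertex cover and choose an end in it for every edge $j$. Put one threshold at $3j-1/2$ and one at the midpoint of the soft interval of the other end. Each slab then contains no strict interval and at most one soft interval, which belongs to a chosen end. Since all thresholds are odd multiples of $1/2$, no other detector overflows. Reserving $1/2$ on the links of the cover therefore suffices.

Thus OPT equals the minimum size of a vertex cover, and every solution yields a cover of size at most its cost. ∎

## VII. CONCLUSIONS

For a fixed number of parallel hyperplanes, Identical-Reservation-Problem can be approximated within $1+\varepsilon$ in fully polynomial time for every demand polytope. The capacities are met exactly in the No-Sharing model, and up to an exponentially small tolerance in the Robust-Routing model. In the No-Sharing model, the exact algorithm of [21] extends to totally unimodular polytopes with small integer directions. Unless P = NP, neither assumption of [21] can simply be dropped from its exact result, and the number of hyperplanes cannot be left unbounded in Proposition 4.5(a).

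We have not tested the algorithms numerically or tried to minimize the degrees of the polynomials. Our hardness proofs use directed networks. The undirected case, and approximation when the directions are also to be chosen, remain open here.
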